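\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\dto}{\xrightarrow{d}}
\allowdisplaybreaks

\title{Block Maxima Estimation of the H\"usler-Reiss Distribution for All Block Sizes and All Degrees of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Likelihood Estimator (MLE) of the H\"usler-Reiss parameter $\lambda$, computed from the maxima of $k$ blocks of $m$ bivariate normal observations. Flury, Hannig and Smith proved asymptotic normality when $0<\lambda<\infty$, $k=O((\ln m)^2)$, and the correlation satisfies a rate condition. We remove all three restrictions. For arbitrary $k,m\to\infty$ and every $\lambda\in[0,\infty]$, we find the limit law of the global MLE and the leading terms of its bias. For $0<\lambda<\infty$, a corrected estimator is asymptotically unbiased at rate $\sqrt k$ for every $k$, with no increase in asymptotic variance. At independence, the tail dependence coefficient is estimated at rate $k^{1/2}(\ln k)^{3/4}$, with a censored normal limit, until $k$ reaches the order $(\ln m)^4(\ln\ln m)^{3/2}$. Beyond this threshold the bias dominates and the MLE of $\lambda$ saturates at $2\sqrt{\ln\ln m}$.
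\end{abstract}

\section{Introduction}

The Block Maxima (BM) method divides $n=km$ observations into $k$ blocks of size $m$ and fits a limiting extreme value distribution to the $k$ maxima. The fitted model is only approximately correct, so limit theorems usually require $k$ to be small enough for the sampling error to cover the approximation error. Dombry and Ferreira (2019) proved such a theorem for the univariate MLE. For normal data this requirement is severe, because the approximation error is of order $1/\ln m$.

Let $(X_i,Y_i)$ be i.i.d.\ standard bivariate normal with correlation $\rho_m\in(-1,1)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, define $b_m$ by $b_m=m\phi(b_m)$, and put
\[
\lambda_m=b_m\sqrt{\frac{1-\rho_m}{1+\rho_m}}.
\]
We have $b_m^2\sim2\ln m$, and $\lambda_m\to\lambda$ is equivalent to $(1-\rho_m)\ln m\to\lambda^2$. Under this condition H\"usler and Reiss (1989) showed that $b_m(\max_{i\le m}X_i-b_m,\ \max_{i\le m}Y_i-b_m)$ converges in distribution to
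\[
H_\lambda(x,y)=\exp\Big\{-e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)-e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)\Big\}.
\]
The endpoints $\lambda=0$ and $\lambda=\infty$ give complete dependence and independence. Flury, Hannig and Smith (2024, Theorem 2) assume that $0<\lambda<\infty$ and that the limits
\begin{equation}\label{FHS}
L_1=\lim\sqrt k/b_m^2,\qquad L_2=\lim\sqrt k\,(\lambda-\lambda_m)
\end{equation}
are finite. They construct maximizers $\hat\lambda_n$ of the likelihood near $\lambda$ for which $\sqrt k(\hat\lambda_n-\lambda)$ is asymptotically normal. Their theorem is the closest earlier result. Under \eqref{FHS}, the rate $\sqrt k$ is at most of order $\ln n$.

We keep their sampling model and treat the global maximizer, with no relation imposed among $k$, $m$ and $\rho_m$, and with both endpoints allowed. The independence endpoint takes most of the work. There the Fisher Information diverges, and the errors of the two marginal Gumbel approximations interact to produce spurious dependence.

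Several other lines of work are related. Liao and Peng (2014) and Hashorva, Peng and Weng (2016) give convergence rates and expansions for the distribution function of the maxima. Our expansion of the density is a counterpart of theirs that is uniform in $\lambda_m$. Dombry, Engelke and Oesting (2016) prove asymptotic normality for exactly max-stable data. Tawn (1988, 1990) found nonregular behavior at independence in other models, including the rate $(k\ln k)^{1/2}$ in the logistic model; see also Ramos and Ledford (2005). The logarithm has a different power here. Centering a misspecified MLE at the maximizer of the expected log-likelihood goes back to Huber (1967) and White (1982). Our bias correction is an instance of indirect inference (Gouri\'eroux, Monfort and Renault 1993; Gallant and Tauchen 1996).

Section 2 studies the likelihood of the H\"usler-Reiss model itself. Section 3 states and proves the main theorem for normal block maxima. Section 4 draws the consequences for the choice of $k$ and $m$. The expansion of the density is proved in the appendix.

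\section{Estimation Under the H\"usler-Reiss Model}

The letter $C$ denotes constants, including exponents, that may change from line to line. For $(x,y)\in\mathbb R^2$ put
\[
u=e^{-x},\quad v=e^{-y},\quad g=\max(u,v),\quad s=\tfrac{x+y}2,\quad \delta=\tfrac{x-y}2,\quad W=2+|x|+|y|+g.
\]
For $0<\lambda<\infty$ put $z=\delta/\lambda$ and
\begin{gather*}
A=\Phi(\lambda-z),\qquad B=\Phi(\lambda+z),\qquad G=uA+vB,\\
w=u\phi(\lambda-z)=v\phi(\lambda+z)=\phi(\lambda)e^{-s-z^2/2},\qquad
\nu=\frac w{2\lambda},\qquad \omega=\frac{\nu}{uvAB+\nu}.
\end{gather*}
The density of $H_\lambda=e^{-G}$ is $h_\lambda=e^{-G}(uvAB+\nu)$, and $h_\infty=uve^{-u-v}$. We write $\ell_\lambda=\ln h_\lambda$, $\ell'_\lambda=\partial_\lambda\ell_\lambda$, $\E_\lambda$ for expectation under $h_\lambda$, and $I_\lambda=\E_\lambda(\ell_\lambda')^2$. We have $g\le G\le2g$, $w\le g$, and
\begin{equation}\label{derivs}
\partial_\lambda(uA)=w\Big(1+\frac z\lambda\Big),\quad
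\partial_\lambda(vB)=w\Big(1-\frac z\lambda\Big),\quad
\partial_\lambda\nu=-\nu\Big(\lambda+\frac{1-z^2}\lambda\Big).
\end{equation}
In particular $\partial_\lambda G=2w>0$, so the parameter is identifiable.

To include $\lambda=0$ we use the coordinates $(s,z)$, in which the density is
\[
q_\lambda(s,z)=e^{-G}(w+2\lambda uvAB),\qquad \delta=\lambda z.
\]
This formula is smooth and positive for $\lambda\ge0$, and $q_0(s,z)=e^{-s-e^{-s}}\phi(z)$. Define
\[
\psi_\lambda(\tau)=\ln q_{\lambda e^\tau}(s,ze^{-\tau})-\tau,
\]
which equals $\ell_{\lambda e^\tau}(x,y)+\ln(2\lambda)$ when $\lambda>0$. Primes on $\psi$ denote $\tau$-derivatives. Let $J(\lambda)=\iint\psi_\lambda'(0)^2q_\lambda\,ds\,dz$, so that $J(\lambda)=\lambda^2I_\lambda$ for $\lambda>0$ and $J(0)=2$.

\begin{lemma}\label{regular}
For $(\lambda,\tau)$ in a compact subset of $[0,\infty)\times\mathbb R$, the function $\psi_\lambda(\tau)$ and each of its $\tau$-derivatives is bounded in absolute value by $C(W+|z|)^C$. For $\lambda$ in a compact subset of $(0,\infty)$, each partial derivative of $\ell_\lambda$ in $(\lambda,x,y)$ is bounded by $CW^C$. The function $J$ is continuous and positive on $[0,\infty)$, and $\iint\psi_\lambda''(0)q_\lambda=-J(\lambda)$. Finally, for $0<\lambda<\infty$ and $j=1,2$,
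\begin{equation}\label{margins}
\int\partial_\lambda^jh_\lambda\,dy=\int\partial_\lambda^jh_\lambda\,dx=0.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_\lambda(\tau)=-G+\ln(e^{a_1}+2\lambda e^{a_2})$, where $G$, $a_1=\ln w-\tau$ and $a_2=\ln(uvAB)$ are evaluated at $(\lambda e^\tau,ze^{-\tau})$. The derivatives of $\ln\Phi$ grow at most polynomially, so $G,a_1,a_2$ and their derivatives satisfy the stated bound. The logarithm lies between $a_1$ and $C(1+|s|)$. Each of its $\tau$-derivatives is a polynomial in $\omega\in[0,1]$ and the derivatives of $a_1,a_2$. The same argument applies to $\ell_\lambda$.

Since $AB\le\Phi(\lambda-|z|)$, we have $q_\lambda\le C\exp(-s-g/2-z^2/4)$ for bounded $\lambda$, where $g\ge e^{-s}$. This gives the continuity of $J$ and justifies differentiation under the integral. The information identity follows, and so does \eqref{margins}, since the margins do not depend on $\lambda$. If $J(\lambda)=0$ for some $\lambda>0$, then $\partial_\lambda H_\lambda\equiv0$, contradicting $\partial_\lambda G>0$.
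\end{proof}

The bias of the MLE will be expressed through the function
\begin{equation}\label{beta}
\beta(\lambda)=I_\lambda^{-1}\,\E_\lambda[\ell'_\lambda r_\lambda],
\end{equation}
where, with $\chi(x)=1+x+x^2/2$,
\begin{equation}\label{r}
r_\lambda=\omega\Big[\lambda^2(1-s+2sG)+\frac{s^2+\delta^2}2\Big]-u(1-A)\chi(x)-v(1-B)\chi(y)-2\lambda w(1+s).
\end{equation}
By Lemma \ref{regular} and the bound on $q_\lambda$, the function $\beta$ is continuously differentiable on $(0,\infty)$, and $\beta(\lambda)=O(\lambda)$ as $\lambda\to0$.

Near independence we use the parameter $\theta=1-\Phi(\lambda)$, which is half the tail dependence coefficient. Let $\lambda(\theta)$ be the inverse function, and put
\begin{gather*}
p_\theta=h_{\lambda(\theta)},\qquad P_\theta f=\iint fp_\theta,\qquad S_\theta=\partial_\theta\ln p_\theta,\qquad T_\theta=\theta\,\partial_\theta S_\theta,\\
K(t,\theta)=\iint S_\theta\,\partial_tp_t,\qquad i(\theta)=\frac{\sqrt\pi}4\lambda(\theta)^3 .
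\end{gather*}
As $\theta\to0$ we have $\theta\sim\phi(\lambda(\theta))/\lambda(\theta)$ and $\lambda(\theta)^2\sim2\ln(1/\theta)$. The function $i$ is decreasing and slowly varying at $0$. Also $\theta^{1/2}i(\theta)$ is increasing near $0$, because $d\ln i/d\ln\theta\ge-3/\lambda(\theta)^2$.

\begin{theorem}\label{info}
For all sufficiently small $t,\theta>0$, with $\lambda=\lambda(\theta)$,
\begin{gather}
|S_\theta|+|T_\theta|\le C\min\{(1+g)^2e^s,\ W^C/\theta\},\qquad |\partial_\theta p_\theta|\le Ce^{-s-g/2},\label{point}\\
P_tS_\theta^2\le C(\lambda^3+\lambda t/\theta),\qquad P_tT_\theta^2+\theta^2P_tS_\theta^4\le C\lambda(1+t/\theta),\label{mom}\\
\iint|T_\theta\,\partial_tp_t|\le C\lambda^2.\label{cross}
\end{gather}
As $\theta\to0$ we have, pointwise, $T_\theta\to0$ and
\[
S_\theta\to S_0:=\tfrac12(e^{x/2}-2e^{-x/2})(e^{y/2}-2e^{-y/2}).
\]
As $t,\theta\to0$ in any manner,
\begin{gather}
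K(t,\theta)\sim i(\theta)\Big(\frac2{1+\lambda^2/\lambda(t)^2}\Big)^{1/2},\qquad P_tS_\theta^2\sim i(\theta)\ \text{ if }t\le2\theta,\label{K}\\
P_\theta[S_\theta r_\lambda]\sim-\tfrac5{24}\lambda^4\theta\, i(\theta).\label{Sr}
\end{gather}
In particular, $I_\lambda\sim\frac{\sqrt\pi}4\lambda^3\phi(\lambda)^2$ and $\beta(\lambda)\sim\frac5{24}\lambda^3$ as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
Since $\partial_\theta=-\phi(\lambda)^{-1}\partial_\lambda$, equation \eqref{derivs} gives
\[
\partial_\theta p_\theta=e^{-G-s-z^2/2}Q,\qquad S_\theta=e^sDQ,\qquad \omega=\frac{\phi(\lambda)}{2\lambda}e^sD,
\]
where
\[
D=\frac{e^{-z^2/2}}{AB+\nu/(uv)},\qquad
Q=\frac12+\frac{1-z^2}{2\lambda^2}-\Big(1-\frac z\lambda\Big)uA-\Big(1+\frac z\lambda\Big)vB+2(uvAB+\nu).
\]
If $|z|\le\lambda$, then $AB\ge1/4$. If $|z|>\lambda$, Mills' inequality gives $e^{-z^2/2}/(AB)\le C(1+|z|)e^{-\lambda|z|/2}$. Hence $D\le Ce^{-2|z|}$ for $\lambda\ge5$. Also $D\le C/(\theta e^s)$, because $\omega\le1$. Taking a weighted geometric mean,
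\[
D\le Ce^{-|z|/2}D_0,\quad D_0:=\min\{1,(\theta e^s)^{-3/4}\};\qquad \omega\le C\omega_0,\quad\omega_0:=\min\{1,\theta e^s\}.
\]
From \eqref{derivs} and $\phi(a)/\Phi(a)\le C(1+\max(-a,0))$ we get
\begin{gather*}
|Q-\tfrac12|\le C(1+z^2)(\lambda^{-2}+g+g^2),\qquad|\partial_\lambda Q|\le C(1+z^2)(1+g)^2,\\
|\partial_\lambda\ln D|\le C(1+z^2)+\lambda\omega .
\end{gather*}
As $\theta/\phi(\lambda)\le1/\lambda$, it follows that
\[
|T_\theta|\le Ce^sD(1+z^2)^2(1+g)^2(\lambda^{-1}+\omega).
\]
These formulas give \eqref{point} and the pointwise limits.

Next we use $p_t\le e^{-g-2s}(1+Cte^s)$, $\theta|S_\theta|\le C\omega|Q|$ and $dx\,dy=2\lambda\,ds\,dz$. Integrating out $z$, and writing $\Pi(ds)=\exp(-e^{-s}/4)\,ds$, we obtain
\begin{align*}
P_tS_\theta^2&\le C\lambda\int(1+te^s)D_0^2\,d\Pi,\\
P_tT_\theta^2+\theta^2P_tS_\theta^4&\le C\lambda\int(1+te^s)D_0^2(\lambda^{-2}+\omega_0^2)\,d\Pi,\\
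\iint|T_\theta\,\partial_tp_t|&\le C\lambda\int D_0(\lambda^{-1}+\omega_0)\,d\Pi .
\end{align*}
Splitting at $s=\ln(1/\theta)$ shows that $\int D_0\,d\Pi\le C\lambda^2$, $\int D_0\omega_0\,d\Pi\le C$ and $\int e^sD_0^2\,d\Pi\le C/\theta$. This proves \eqref{mom} and \eqref{cross}.

For \eqref{K}, let a subscript $t$ indicate evaluation at $\lambda(t)$. Put $l=\min\{\lambda,\lambda(t)\}$, $s=\lambda^2\xi$ and $\delta=l\zeta$. Then
\[
K(t,\theta)=2l\lambda^2\iint e^{-G_t-z_t^2/2}Q_tQD\,d\xi\,d\zeta .
\]
Since $\max(|z|,|z_t|)=|\zeta|$, the integrand is bounded by $Ce^{-|\zeta|/4}\exp(-e^{-s}/4)D_0\le Ce^{-|\zeta|/4-|\xi|}$. Fix $(\xi,\zeta)$. If $\xi<0$, the integrand tends to $0$. If $\xi>0$, then $g\to0$, $AB\to1$ and $Q,Q_t\to\frac12$. Meanwhile $\nu/(uv)=\phi(\lambda)e^{s-z^2/2}/(2\lambda)$ tends to $0$ for $\xi<\frac12$ and to $\infty$ for $\xi>\frac12$. By dominated convergence, the integrand may be replaced by $\frac14e^{-(z^2+z_t^2)/2}1_{0<\xi<1/2}$ with an error $o(1)$ in the integral. This gives the first relation in \eqref{K}. For the second, write
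\[
P_tS_\theta^2=\iint e^{-G_t}\{A_tB_t+\nu_t/(uv)\}Q^2D^2\,dx\,dy .
\]
The part containing $\nu_t$ is $O(\lambda t/\theta)$, as above. By the same dominated convergence argument, the rest is asymptotic to $2\lambda^3\cdot\frac18\int e^{-z^2}dz=i(\theta)$.

The first term of \eqref{r} contributes to $P_\theta[S_\theta r_\lambda]$ the amount
\[
\phi(\lambda)\iint e^{-G-z^2/2}QD\Big[\lambda^2(1-s+2sG)+\frac{s^2+\delta^2}2\Big]ds\,dz .
\]
The bracket divided by $\lambda^4$ is bounded by $C(1+\xi^2+z^2)(1+g)$ and tends to $\xi^2/2-\xi$ for $\xi>0$. So the contribution is asymptotic to
\[
\phi(\lambda)\lambda^6\,\frac{\sqrt\pi}2\int_0^{1/2}\Big(\frac{\xi^2}2-\xi\Big)d\xi=-\frac5{24}\lambda^3\phi(\lambda)\,i(\theta).
\]
Integrating $\partial_\lambda G=2w$ from $\lambda$ to $\infty$ gives $u(1-A)+v(1-B)\le2\theta e^{-s}$. The other terms of \eqref{r} are therefore bounded by $C\lambda\phi(\lambda)e^{-s}W^2$, and they contribute $O(\lambda\phi(\lambda))$ by \eqref{point}. This proves \eqref{Sr}. The last assertions follow from $\ell_\lambda'=-\phi(\lambda)S_\theta$.
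\end{proof}

\section{Estimation Under the Misspecified Model}

From now on $(x,y)$ is the pair of scaled maxima of one block of $m$ normal observations. Its density is $f_m$, expectation under $f_m$ is $\E$, and $\PP_k$ denotes the average over the $k$ blocks. Put
\[
\eps=b_m^{-2}\sim\frac1{2\ln m},\qquad L=\ln(1/\eps)\sim\ln\ln m .
\]
Let $\hat\lambda_n$ be any measurable maximizer of $l\mapsto\PP_k\ell_l$ over $(0,\infty]$, and let $\lambda_m^*$ maximize $l\mapsto\E\ell_l$ over $(0,\infty]$. Write $\hat\theta_n,\theta_m^*,\theta_m$ for the images of $\hat\lambda_n,\lambda_m^*,\lambda_m$ under $1-\Phi$. With $\Gamma$ the gamma function, define
\[
c=\frac{\Gamma''(1/2)^2}8\approx30.3,\qquad \gamma_m=\frac{c\,\eps^2}{2\sqrt\pi\,L^{3/2}},
\]
so that $\gamma_m\,i(\gamma_m)\sim c\eps^2$. The following is our main result.

\begin{theorem}\label{main}
Let $k\to\infty$ and $m\to\infty$ in any manner, and let $\lambda_m\to\lambda\in[0,\infty]$ at any rate. Then $\hat\lambda_n$ exists almost surely, and $\lambda_m^*$ exists and is unique for large $m$.
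\begin{enumerate}
\item[(a)] If $0\le\lambda<\infty$, then $\hat\lambda_n$ is unique with probability tending to one,
\[
\frac{\sqrt k\,(\hat\lambda_n-\lambda_m^*)}{\lambda_m}\dto N\big(0,J(\lambda)^{-1}\big),
\qquad\text{and}\qquad
\lambda_m^*=\lambda_m+\eps\beta(\lambda_m)+O(\lambda_m\eps^2).
\]
\item[(b)] If $\lambda=\infty$, then $\theta_m^*\sim\theta_m+\gamma_m$. More precisely,
\begin{equation}\label{bias}
\theta_m^*-\theta_m=(c+o(1))\frac{\eps^2}{i(\theta_m^*)}-\Big(\frac5{24}+o(1)\Big)\eps\lambda_m^4\theta_m .
\end{equation}
Define $\sigma_n>0$ by $\sigma_n^{-2}=\frac{\sqrt\pi}4\,k\min\{\lambda_m^*,\sqrt{\ln k}\}^3$. If $\theta_m^*/\sigma_n\to\kappa\in[0,\infty]$, then
\[
\frac{\hat\theta_n-\theta_m^*}{\sigma_n}\dto\max(N,-\kappa),\qquad N\sim N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The limits $\lambda$ and $\kappa$ always exist along subsequences, so the theorem describes every choice of $k,m\to\infty$ and $\rho_m\in(-1,1)$. Under \eqref{FHS} and $0<\lambda<\infty$, part (a) gives the theorem of Flury, Hannig and Smith and identifies its asymptotic mean as $L_1\beta(\lambda)-L_2$. The integral formula for the bias in their appendix appears to omit the term $-\lambda^2s\omega$ of \eqref{r}. We do not use that formula.
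\end{remark}

The proof rests on three lemmas. Call a quantity \emph{negligible} if it is $O(\eps^j)$ for every $j$; examples are $1/m$ and $1-\Phi(L)$. Let
\[
\BB=[-4\ln L,\,L^2]^2,\qquad \eta(x)=e^{-x}\chi(x)-x^2/2 .
\]
On $\BB$ we have $W\le CL^4$. The first lemma is proved in the appendix.

\begin{lemma}\label{density}
The following hold for large $m$, uniformly in $\rho_m$.
\begin{enumerate}
\item[(i)] Under $f_m$ and under every $h_l$, each moment of $W$ is bounded and $\BB^c$ has negligible probability. Also $\E e^x\le C\eps^{-1/2}$. If $\lambda_m$ is bounded, so is each moment of $\delta/\lambda_m$ under $f_m$.
\item[(ii)] If $l=\lambda_m\le2L$, then on $\BB$
\[
f_m=h_l+\eps h_l^{(1)}+\eps^2h_l^{(2)}+O(\eps^3L^Ch_l),
\]
where $h_l^{(1)}=h_l\{\eta(x)+\eta(y)+r_l\}$ and $|h_l^{(j)}|\le C(W+l)^Ch_l$. If also $l\ge1$, then $|h_l^{(j)}-h_\infty^{(j)}|\le L^C\theta_me^{-s}$ on $\BB$ for $j=1,2$. Here
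\[
h_\infty^{(1)}=h_\infty\{\eta(x)+\eta(y)\},\qquad h_\infty^{(2)}=h_\infty\{\eta(x)\eta(y)+\eta_2(x)+\eta_2(y)\},
\]
for a fixed function $\eta_2$ with $|\eta_2(x)|\le C(1+|x|+e^{-x})^C$.
\item[(iii)] The laws of $(x,y)$ for any two values $\lambda_m\ge2L$ are at negligible total variation distance.
\end{enumerate}
\end{lemma}

Together with Scheff\'e's lemma, this shows that $(x,y)$ converges in law to $h_\lambda$ if $\lambda>0$, and that $(s,\delta/\lambda_m)$ converges in law to $q_\lambda$ if $\lambda<\infty$.

We will use the following uniform law of large numbers. Suppose that functions of a parameter in a compact set and of the observation converge locally uniformly to a continuous limit, and have envelopes with bounded second moments. Then their $\E$-means converge uniformly to the mean under the limit law, and so do their $\PP_k$-means in probability. To see this, truncate the observation to a compact set, choose a finite net of parameters, and apply Chebyshev's inequality.

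\begin{lemma}\label{consistent}
The maximizers $\hat\lambda_n$ and $\lambda_m^*$ exist, the former almost surely. If $\lambda<\infty$, their ratios to $\lambda_m$ tend to one in probability. If $\lambda=\infty$, both tend to infinity in probability.
\end{lemma}

\begin{proof}
We follow Wald (1949). From $AB\le\Phi(l-|\delta|/l)$ we obtain
\begin{equation}\label{upper}
\ell_l\le C+2|s|+1_{l\le1}\Big(\ln\frac1l-\frac{\delta^2}{4l^2}\Big).
\end{equation}
For $l_0>0$, the function $\ell_l$ is continuous on $[l_0,\infty]\times\mathbb R^2$. It is bounded there by $CW^C$, by \eqref{upper} and $h_l\ge\frac12e^{-2g}uv\,\Phi(-|\delta|/l_0)$. Hence both criteria are continuous on $(0,\infty]$. They tend to $-\infty$ as $l\to0$, since $\PP_k\delta^2>0$ almost surely. This proves existence.

Let $\lambda>0$. Then $\PP_k\delta^2\to\E_\lambda\delta^2>0$ in probability, so for small $l_0$ the bound \eqref{upper} excludes $l<l_0$ with probability tending to one. On $[l_0,\infty]$ the criterion converges uniformly to $\E_\lambda\ell_l$, whose only maximizer is $\lambda$.

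Let $\lambda=0$, $l=\lambda_me^\tau$ and $z=\delta/\lambda_m$. Then $\PP_kz^2\to1$ in probability, and \eqref{upper} gives, uniformly in $\tau$,
\[
\PP_k\psi_{\lambda_m}(\tau)\le C+o_p(1)+\max\{\ln\lambda_m,\ -\tau-\tfrac14e^{-2\tau}\PP_kz^2\}.
\]
This excludes large $|\tau|$, including $l=\infty$. On compact sets the left side converges uniformly to a constant minus $\tau+e^{-2\tau}/2$, which is maximized only at $\tau=0$. Both arguments apply with $\E$ in place of $\PP_k$.
\end{proof}

The last lemma transfers Theorem \ref{info} to the normal maxima. Let $\mu(\theta)=\E S_\theta$.

\begin{lemma}\label{transfer}
Let $\lambda=\infty$ and $\bar\theta\to0$. Uniformly for $\eps^{10}\le\theta\le\bar\theta$,
\begin{align}
\mu(\theta)&=\int_\theta^{\theta_m}K(t,\theta)\,dt+(c+o(1))\eps^2+O\big(\eps L^C(\theta+\theta_m)\big),\label{mu}\\
\theta\mu'(\theta)&=-(1+o(1))\,\theta\, i(\theta)+O\big(\lambda(\theta)^2(\theta+\theta_m)\big)+o(\eps^2).\label{mup}
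\end{align}
In the same range, \eqref{mom} and the second relation in \eqref{K} hold with $\E$ in place of $P_t$ and $t=\theta_m$. If $\theta_m\ge\eps^{10}$, then
\begin{equation}\label{mutrue}
\mu(\theta_m)=(c+o(1))\eps^2-\big(\tfrac5{24}+o(1)\big)\eps\lambda_m^4\theta_m\,i(\theta_m).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{point}, all the functions to be integrated are bounded by $C\eps^{-40}W^C$. By Cauchy-Schwarz and Lemma \ref{density}(i), their integrals over $\BB^c$ are negligible. Similarly, by Lemma \ref{density}(iii), replacing $\lambda_m$ by $\min(\lambda_m,2L)$ changes their expectations negligibly. It also changes $\theta_m$ negligibly, so we may assume $\lambda_m\le2L$. Then $f_m/p_{\theta_m}\to1$ uniformly on $\BB$, which proves the claims about \eqref{mom} and \eqref{K}.

Let $R$ be $S_\theta$ or $T_\theta$. The area of $\BB$ is at most $L^C$, and on $\BB$,
\[
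|R|\le L^Ce^s,\qquad p_{\theta_m}\le L^Ce^{-s},\qquad|p_\theta-p_0|\le C\theta e^{-s}.
\]
Let $f$ be one of $\eta(x),\eta(y),\eta_2(x),\eta_2(y)$. By \eqref{margins},
\[
P_\theta[fS_\theta]=0,\qquad P_\theta[fT_\theta]=-\theta P_\theta[fS_\theta^2]=O(L^C\theta).
\]
Hence $P_0[fR]=O(L^C\theta)$. By \eqref{point} and dominated convergence, $P_0[\eta(x)\eta(y)T_\theta]\to0$ and
\[
P_0[\eta(x)\eta(y)S_\theta]\to\frac12\Big(\int\eta(x)(e^{x/2}-2e^{-x/2})\,ue^{-u}dx\Big)^2 .
\]
Since $\eta(x)ue^{-u}=\partial_x(\chi(x)ue^{-u})$, integration by parts turns the inner integral into
\[
-\int_0^\infty\big(\tfrac12u^{-1/2}+u^{1/2}\big)\big(1-\ln u+\tfrac12\ln^2u\big)e^{-u}du=-\tfrac12\Gamma''(\tfrac12).
\]
The last equality uses $\Gamma(a+1)=a\Gamma(a)$ and its first two derivatives at $a=\frac12$. So the limit is $c$. Lemma \ref{density}(ii) now yields
\[
\E R=P_{\theta_m}R+\eps\iint_\BB Rh^{(1)}_{\lambda_m}+\eps^2\big\{c\,1_{R=S_\theta}+o(1)+O(L^C(\theta+\theta_m))\big\},
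\]
and it shows that the integral over $\BB$ is $O(L^C(\theta+\theta_m))$.

We have $P_{\theta_m}S_\theta=\int_\theta^{\theta_m}K(t,\theta)\,dt$. By \eqref{cross}, $P_{\theta_m}T_\theta=-\theta P_\theta S_\theta^2+O(\lambda(\theta)^2|\theta_m-\theta|)$. This proves \eqref{mu} and \eqref{mup}. For $R=S_{\theta_m}$, the integral over $\BB$ equals $P_{\theta_m}[S_{\theta_m}r_{\lambda_m}]$ up to a negligible error, by \eqref{margins}. So \eqref{Sr} gives \eqref{mutrue}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Write $\psi=\psi_{\lambda_m}$, $\hat\tau=\ln(\hat\lambda_n/\lambda_m)$ and $\tau^*=\ln(\lambda_m^*/\lambda_m)$. By Lemma \ref{consistent}, $\hat\tau=o_p(1)$ and $\tau^*=o(1)$. By Lemmas \ref{regular} and \ref{density}, both $\E\psi''(\tau)$ and $\PP_k\psi''(\tau)$ converge uniformly near $0$ to a continuous function whose value at $0$ is $-J(\lambda)$. This gives strict concavity on a fixed neighborhood of $0$, and hence both uniqueness claims.

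The variable $\psi'(\tau^*)$ has mean exactly zero. Its variance tends to $J(\lambda)$ and its fourth moment is bounded. Lyapunov's theorem gives $\sqrt k\,\PP_k\psi'(\tau^*)\dto N(0,J(\lambda))$. The mean value theorem then gives $\sqrt k(\hat\tau-\tau^*)\dto N(0,J(\lambda)^{-1})$, which is equivalent to the stated limit.

By Lemma \ref{density} and \eqref{margins},
\[
\E\psi'(0)=\eps J(\lambda_m)\beta(\lambda_m)/\lambda_m+O(\eps^2),\qquad\E\psi''(0)=-J(\lambda_m)+O(\eps).
\]
Moreover $\E\psi'''$ is bounded near $0$. Expanding $\E\psi'(\tau^*)=0$ gives $\tau^*=\eps\beta(\lambda_m)/\lambda_m+O(\eps^2)$. Exponentiating proves the expansion of $\lambda_m^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $\theta^\circ=\theta_m+\gamma_m$. By Lemma \ref{consistent}, we can let $\bar\theta\to0$ so slowly that $\theta_m^*\le\bar\theta$, $\PP(\hat\theta_n\le\bar\theta)\to1$ and $\theta^\circ+k^{-1/2}=o(\bar\theta)$.

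\emph{Step 1: the mean score.} Let $\Delta$ be any sequence with $\theta^\circ/2\le\Delta=o(\bar\theta)$. Then
\[
c\eps^2=\gamma_m\,i(\Delta)+o(\Delta\, i(\Delta)).
\]
Indeed, if $\Delta\le L^2\gamma_m$, then $i(\Delta)\sim i(\gamma_m)$. Otherwise both $c\eps^2$ and $\gamma_mi(\Delta)$ are $O(\gamma_mL^{3/2})=o(\Delta)$.

By \eqref{K}, we have $0<K(t,\theta)\le Ci(\theta)$. Also $K(t,\theta)\ge(1-o(1))i(\theta)$ for $t\le\theta$, and $K(t,\theta)\sim i(\theta)$ when $t/\theta$ stays in a compact subset of $(0,\infty)$. Insert these facts into \eqref{mu} and \eqref{mup}, and recall that $\theta^{1/2}i(\theta)$ is increasing. For each fixed $M>1$ we get, uniformly,
\begin{align}
&\mu(\theta)=i(\Delta)\{\theta^\circ-\theta+o(\Delta)\},\quad\mu'(\theta)\sim-i(\Delta),&&\Delta/M\le\theta\le M\Delta,\label{mid}\\
&\mu(\theta)\le-\tfrac12\theta\, i(\theta)\le-\tfrac12(\theta\Delta)^{1/2}i(\Delta),&&64\Delta\le\theta\le\bar\theta,\label{high}\\
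&|\mu(\theta)|\le C\Delta\, i(\theta)\le C\Delta\, i(\Delta)(\Delta/\theta)^{1/2},&&\eps^{10}\le\theta\le\Delta.\label{low}
\end{align}
In \eqref{high} we used $\theta_m\le\theta/32$ and $c\eps^2\le(\frac14+o(1))\theta\, i(\theta)$. Finally, $(1+g)^2e^s\le C(e^x+e^y+g^3)$ and $\Delta\ge\eps^3$, so \eqref{point} and Lemma \ref{density}(i) give
\begin{equation}\label{tiny}
\int_0^{\eps^{10}}\E|S_\theta|\,d\theta=O(\eps^9)=o(\Delta^2).
\end{equation}

\emph{Step 2: the bias.} Take $\Delta=\theta^\circ$. Integrating $\mu$ and using \eqref{mid}, \eqref{low} and \eqref{tiny}, we find
\[
\frac{\E\ln p_{a\Delta}-\E\ln p_0}{\Delta^2i(\Delta)}\to a-\frac{a^2}2\qquad\text{uniformly for }0\le a\le64.
\]
By \eqref{high} the criterion decreases on $[64\Delta,\bar\theta]$. Hence $\theta_m^*\sim\theta^\circ$ and $\mu(\theta_m^*)=0$. Uniqueness follows from $\mu'<0$ in \eqref{mid}.

If $\theta_m>\eps^{3/2}$, then $\theta_m^*\sim\theta_m$, and \eqref{mid} gives $\theta_m^*-\theta_m=(1+o(1))\mu(\theta_m)/i(\theta_m^*)$. So \eqref{bias} follows from \eqref{mutrue}. If $\theta_m\le\eps^{3/2}$, apply \eqref{mu} at $\theta_m^*$. Its last term is $o(\eps^2)$. Since $\theta_m\le(1+o(1))\theta_m^*$, the properties of $K$ in Step 1 show that its integral is $(1+o(1))(\theta_m-\theta_m^*)i(\theta_m^*)$. This again gives \eqref{bias}, because in this case $\eps\lambda_m^4\theta_m=o(\eps^2/i(\theta_m^*))$.

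\emph{Step 3: the fluctuations.} Now take $\Delta=\theta_m^*+\sigma_n$. Since $\lambda(\sigma_n)\sim\sqrt{\ln k}$, we have $\lambda(\Delta)\sim\min\{\lambda_m^*,\sqrt{\ln k}\}$, and so $k\sigma_n^2i(\Delta)\to1$. Let $Z(\theta)=\PP_kS_\theta-\mu(\theta)$. By Lemma \ref{transfer}, for $\eps^{10}\le\theta\le\bar\theta$,
\begin{equation}\label{Z}
\E Z(\theta)^2\le\frac Ck\Big(\lambda(\theta)^3+\lambda(\theta)\frac\Delta\theta\Big),\qquad
\E Z'(\theta)^2\le\frac{C\lambda(\theta)}{k\theta^2}\Big(1+\frac\Delta\theta\Big).
\end{equation}
We have $\mu(\Delta)\to0$, $\E S_\Delta^2\sim i(\Delta)$, and
\[
\frac{\E S_\Delta^4}{k\,i(\Delta)^2}\le\frac{C\lambda(\Delta)}{k\Delta^2i(\Delta)^2}\le\frac{C\lambda(\Delta)}{i(\Delta)}\to0 .
\]
Lyapunov's theorem gives $N_n:=Z(\Delta)/(\sigma_ni(\Delta))\dto N$. By \eqref{Z},
\[
\E\int_{\Delta/M}^{M\Delta}|Z'(\theta)|\,d\theta=O\big(\sqrt{\lambda(\Delta)/k}\big)=o(\sigma_ni(\Delta)).
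\]
Therefore, uniformly for $\Delta/M\le\theta\le M\Delta$,
\begin{equation}\label{local}
\PP_kS_\theta=\mu(\theta)+\sigma_ni(\Delta)\{N_n+o_p(1)\}.
\end{equation}

On each interval $[2^j\Delta,2^{j+1}\Delta]\cap(0,\bar\theta]$ with $j\ge6$, bound $|Z|$ by its value at the left endpoint plus $\int|Z'|$. Then \eqref{Z} gives $\E\sup|Z|\le C\Delta\, i(\Delta)$. By \eqref{high} and Markov's inequality, $\PP_kS_\theta$ is negative on the whole interval except with probability $C2^{-j/2}$. Summing over $j$ shows that $\hat\theta_n/\Delta$ is tight.

For $\eps^{10}\le\theta\le\Delta$, \eqref{low} and \eqref{Z} give $\E|\PP_kS_\theta|\le C\Delta\, i(\Delta)(\Delta/\theta)^{3/4}$. Together with \eqref{tiny},
\[
\E\int_0^{\Delta/M}|\PP_kS_\theta|\,d\theta\le(CM^{-1/4}+o(1))\Delta^2i(\Delta).
\]
Combine this with \eqref{local} and \eqref{mid}, and let $M\to\infty$. Uniformly for $a$ in compact subsets of $[0,\infty)$,
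\[
\frac{\PP_k\ln p_{a\Delta}-\PP_k\ln p_0}{\Delta^2i(\Delta)}=a\,\frac{\theta_m^*+\sigma_nN_n}\Delta-\frac{a^2}2+o_p(1).
\]
By tightness and the strong concavity of the quadratic,
\[
\hat\theta_n=\max(\theta_m^*+\sigma_nN_n,\,0)+o_p(\Delta).
\]
If $\kappa<\infty$, then $\Delta=O(\sigma_n)$, and the claimed limit follows. If $\kappa=\infty$, we obtain $\hat\theta_n/\theta_m^*\to1$ in probability, so $\PP_kS_{\hat\theta_n}=0$ with probability tending to one. Then \eqref{local}, $\mu(\theta_m^*)=0$ and $\mu'\sim-i(\Delta)$ give $\hat\theta_n-\theta_m^*=\sigma_n(N_n+o_p(1))$.
\end{proof}

\section{Consequences for the Choice of Block Size}

We first consider $0<\lambda<\infty$. The law of the data is determined by $m$ and $\lambda_m$, so the natural target of estimation is $\lambda_m$. Let $\E^{(l)}$ denote expectation for normal maxima with block size $m$ and $\lambda_m=l$, and put $\Psi_m(l,a)=\E^{(l)}\ell'_a$. Define $\tilde\lambda_n$ as the solution $l$ of $\Psi_m(l,\hat\lambda_n)=0$ closest to $\hat\lambda_n$, and as $1$ if this does not determine a value.

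\begin{corollary}\label{interior}
Let $k,m\to\infty$ and $\lambda_m\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The sequence $\sqrt k(\hat\lambda_n-\lambda)$ converges in distribution if and only if $\sqrt k(\lambda_m^*-\lambda)$ has a finite limit. Suppose $\beta(\lambda)\ne0$, as is the case for all large $\lambda$. Then $\sqrt k(\hat\lambda_n-\lambda_m)$ is tight if and only if $k=O((\ln m)^2)$.
\item[(ii)] If $k=o((\ln m)^4)$, then $\sqrt k\,(\hat\lambda_n-\eps\beta(\hat\lambda_n)-\lambda_m)\dto N(0,I_\lambda^{-1})$.
\item[(iii)] With no restriction on $k$, we have $\sqrt k\,(\tilde\lambda_n-\lambda_m)\dto N(0,I_\lambda^{-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{info} and \ref{main}(a) and the smoothness of $\beta$.

For (iii), let $F$ and $\nu_\eps$ be as in \eqref{exact} below, with $\lambda_m=l$. The derivative of the bivariate normal distribution function in $\rho$ equals its density (Plackett 1954). Hence
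\[
\partial_lF^m=-4l(1+\eps l^2)^{-2}F^{m-1}\nu_\eps=-4l(1+\eps l^2)^{-2}\omega_mf_m,
\]
where $\omega_m=F^{m-1}\nu_\eps/f_m$ lies in $[0,1]$ and converges locally uniformly to $\omega$. For $f=\ell'_a$, write
\[
f(x,y)=f(x,0)+f(0,y)-f(0,0)+\int_0^x\!\!\int_0^y\partial_x\partial_yf .
\]
The margins do not depend on $l$. Fubini's theorem, justified by Lemmas \ref{regular} and \ref{density}(i), therefore gives
\[
\partial_l\Psi_m(l,a)=\iint\partial_lF^m\;\partial_x\partial_y\ell'_a=-4l(1+\eps l^2)^{-2}\,\E^{(l)}[\omega_m\,\partial_x\partial_y\ell_a'].
\]
As $m\to\infty$ and $l,a\to\lambda$, this tends to $-4\lambda\E_\lambda[\omega\,\partial_x\partial_y\ell'_\lambda]$ by uniform integrability. The same identity for $H_l$ shows that this limit is $\partial_l\E_l\ell_\lambda'|_{l=\lambda}=I_\lambda$. Likewise $\partial_a\Psi_m(l,a)\to-I_\lambda$. Since $\Psi_m(\lambda_m,\lambda_m^*)=0$, with probability tending to one there is exactly one solution in a small fixed neighborhood of $\lambda$. It satisfies $\tilde\lambda_n-\lambda_m=(1+o_p(1))(\hat\lambda_n-\lambda_m^*)$, and Theorem \ref{main}(a) completes the proof.
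\end{proof}

For example, blocks of size $m\approx n^a$ give the rate $n^{(1-a)/2}$ for any $a\in(0,1)$, whereas \eqref{FHS} allows at most the rate $\ln n$. The next result concerns the uncorrected MLE when the dependence may be weak.

\begin{corollary}\label{saturate}
Let $k,m\to\infty$ and put $k_0(m)=(\ln m)^4(\ln\ln m)^{3/2}$.
\begin{enumerate}
\item[(i)] If $\rho_m=\rho\in(-1,1)$ is fixed and $k/k_0(m)\to0$, then
\[
\tfrac12\pi^{1/4}k^{1/2}(\ln k)^{3/4}\,\hat\theta_n\dto\max(N,0).
\]
\item[(ii)] If $k/k_0(m)\to\infty$, then for every sequence $\rho_m\in(-1,1)$,
\[
\frac{\hat\lambda_n}{\min\{\lambda_m,\,2\sqrt{\ln\ln m}\}}\to1\quad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $\gamma_m^2i(\gamma_m)$ is of exact order $1/k_0(m)$, and that $\lambda(\gamma_m)^2\sim4L\sim\ln k_0(m)$.

In (i), $\theta_m$ is negligible, so $\theta_m^*\sim\gamma_m$ and $\min\{\lambda_m^*,\sqrt{\ln k}\}\sim\sqrt{\ln k}$. Also $(\theta_m^*/\sigma_n)^2\le k(\theta_m^*)^2i(\theta_m^*)\to0$. Apply Theorem \ref{main}(b) with $\kappa=0$.

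In (ii), pass to a subsequence on which $\lambda_m\to\lambda$. Theorem \ref{main}(a) covers $\lambda<\infty$. If $\lambda=\infty$, then $\lambda_m^*\sim\min\{\lambda_m,2\sqrt L\}$ and
\[
(\theta_m^*/\sigma_n)^2\sim k(\theta_m^*)^2i(\theta_m^*)\ge(1-o(1))\,k\gamma_m^2i(\gamma_m)\to\infty .
\]
So $\hat\theta_n/\theta_m^*\to1$, and hence $\hat\lambda_n/\lambda_m^*\to1$, in probability.
\end{proof}

In particular, a test of independence calibrated by the limit in (i) has the correct asymptotic level when $k/k_0(m)\to0$. When $k/k_0(m)\to\infty$, it rejects with probability tending to one even if $\rho_m=0$. The expansions near independence involve $\ln\ln m$, and we make no claim about their numerical accuracy at moderate block sizes.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Dombry, C., Engelke, S. and Oesting, M. (2016). Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178.

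Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25, 1690--1723.

Flury, H., Hannig, J. and Smith, R. (2024). Asymptotic theory for estimation of the H\"usler-Reiss distribution via block maxima method. arXiv:2405.15649.

Gallant, A. R. and Tauchen, G. (1996). Which moments to match? \emph{Econometric Theory} 12, 657--681.

Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8, S85--S118.

Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler-Reiss model. \emph{Methodology and Computing in Applied Probability} 18, 181--196.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statistics and Probability Letters} 7, 283--286.

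Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler-Reiss distribution. \emph{Statistics and Its Interface} 7, 351--362.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

Ramos, A. and Ledford, A. (2005). Regular score tests of independence in multivariate extreme values. \emph{Extremes} 8, 5--26.

Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. \emph{Biometrika} 75, 397--415.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. \emph{Biometrika} 77, 245--253.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

\endgroup

\appendix
\section{Technical Proofs}

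In this appendix $\lambda$ stands for $\lambda_m$. For $0\le\alpha\le\eps$ define
\begin{gather*}
u_\alpha=e^{-x-\alpha x^2/2},\qquad U_\alpha=U_\alpha(x)=\int_x^\infty e^{-t-\alpha t^2/2}dt,\\
A_\alpha=\Phi(\lambda-z+\alpha\lambda s),\qquad B_\alpha=\Phi(\lambda+z+\alpha\lambda s),\\
\nu_\alpha=\nu\,(1+\alpha\lambda^2)\exp\{-\tfrac12\alpha(s^2+\delta^2)-\alpha\lambda^2s-\tfrac12\alpha^2\lambda^2s^2\},
\end{gather*}
and define $v_\alpha,V_\alpha$ in the same way from $y$. Direct differentiation gives $\partial_y(u_\alpha A_\alpha)=\partial_x(v_\alpha B_\alpha)=\nu_\alpha$. This proves the first two identities below; the third defines $G_\alpha$:
\begin{equation}\label{tails}
u_\alpha(1-A_\alpha)=\int_y^\infty\!\nu_\alpha,\qquad v_\alpha(1-B_\alpha)=\int_x^\infty\!\nu_\alpha,\qquad U_\alpha+V_\alpha-G_\alpha=\int_x^\infty\!\!\int_y^\infty\!\nu_\alpha .
\end{equation}
We have $\rho_m=(1-\eps\lambda^2)/(1+\eps\lambda^2)$, and consequently
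\[
\frac{(b_m+y/b_m)-\rho_m(b_m+x/b_m)}{\sqrt{1-\rho_m^2}}=\lambda-z+\eps\lambda s .
\]
A single scaled observation thus has marginal density $u_\eps/m$, conditional distribution function $A_\eps$, joint density $\nu_\eps/m$, and joint distribution function $F=1-G_\eps/m$. Differentiating $F^m$ gives
\begin{equation}\label{exact}
f_m=\big(1-\tfrac1m\big)F^{m-2}u_\eps v_\eps A_\eps B_\eps+F^{m-1}\nu_\eps .
\end{equation}
This is the density used by Flury, Hannig and Smith (2024), written in terms of $\lambda_m$. We compare it with
\[
h_{\lambda,\alpha}=e^{-G_\alpha}(u_\alpha v_\alpha A_\alpha B_\alpha+\nu_\alpha),\qquad h_{\infty,\alpha}=u_\alpha v_\alpha e^{-U_\alpha-V_\alpha}.
\]
Let $h_\lambda^{(j)}$ and $h_\infty^{(j)}$ be the Taylor coefficients of these functions at $\alpha=0$.

\begin{proof}[Proof of Lemma \ref{density}]
(i) The claims about $h_l$ hold because its margins are Gumbel. Under $f_m$ we have $\PP(x>t)\le U_\eps(t)\le e^{-t}$. For $0\le t\le1/\eps$,
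\[
\PP(x\le-t)\le e^{-U_\eps(-t)},\qquad U_\eps(-t)\ge\int_0^te^{a/2}da=2e^{t/2}-2 .
\]
For $x<-1/\eps$ the marginal density is at most $2^{1-m}u_\eps$. Since $e^{1/(2\eps)}\le m$, for each $j$,
\[
2^{1-m}\int e^{-jx}u_\eps\,dx=2^{1-m}\sqrt{2\pi/\eps}\;e^{(j+1)^2/(2\eps)}\to0 .
\]
These bounds prove the claims about $W$ and $\BB^c$. The marginal density is at most $u_\eps$ everywhere, so $\E e^x\le\sqrt{2\pi/\eps}$.

Let $j$ be the index of the largest $X_i$ in the block. Then $Y_j=\rho_mX_j+\sqrt{1-\rho_m^2}\,N$ with $N$ standard normal, and
\[
2\delta\le b_m(X_j-Y_j)\le2\lambda^2(1+\eps|x|)+2\lambda|N| .
\]
This inequality and the symmetric one for $-\delta$ bound the moments of $\delta/\lambda$.

(ii) Let $\lambda\le2L$ and $(x,y)\in\BB$. At every point $(x',y')$ with $x'\ge x$ and $y'\ge y$, we have $\nu_\alpha\le2\nu$ and
\begin{equation}\label{nuder}
|\partial_\alpha^j\nu_\alpha|\le C(1+\lambda+|x'|+|y'|)^C\nu,\qquad j\le3 .
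\end{equation}
The marginal integrals of $\nu$ are $e^{-x'}$ and $e^{-y'}$, so \eqref{tails} gives $|\partial_\alpha^jG_\alpha|\le C(W+\lambda)^C$. The first three $\alpha$-derivatives of the logarithms of $u_\alpha,v_\alpha,\nu_\alpha,A_\alpha,B_\alpha$ obey the same bound. For $A_\alpha$ and $B_\alpha$, this holds because $\phi/\Phi$ grows at most linearly, its first two derivatives are bounded, and $\lambda|z|=|\delta|$.

Hence the first three $\alpha$-derivatives of $\ln h_{\lambda,\alpha}$ are bounded by $C(W+\lambda)^C\le L^C$. In particular $h_{\lambda,\alpha}\le2h_\lambda$. By \eqref{exact}, $f_m/h_{\lambda,\eps}=1+O(L^C/m)$ on $\BB$. Taylor's theorem now gives the expansion and the bounds on its coefficients.

To compute $h_\lambda^{(1)}$, observe that
\[
\partial_\alpha G_\alpha|_{\alpha=0}=-uA\chi(x)-vB\chi(y)+2\lambda w(1+s);
\]
compare Hashorva, Peng and Weng (2016, Theorem 2.1). Indeed, both sides tend to $-v\chi(y)$ as $x\to\infty$, and both have $x$-derivative $uAx^2/2-\lambda sw$. On the left this follows from $\partial_xG_\alpha=-u_\alpha A_\alpha$. On the right it follows from $\chi(x)-\chi(y)=2\delta(1+s)$ and $\partial_xw=-w(\lambda+z)/(2\lambda)$. Furthermore,
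\[
\partial_\alpha(u_\alpha v_\alpha A_\alpha B_\alpha+\nu_\alpha)|_{\alpha=0}=-(s^2+\delta^2)uvAB+\lambda swG+\nu\Big[\lambda^2(1-s)-\frac{s^2+\delta^2}2\Big].
\]
Since $s^2+\delta^2=(x^2+y^2)/2$ and $w=2\lambda\nu$, the last two displays give $h_\lambda^{(1)}=h_\lambda\{\eta(x)+\eta(y)+r_\lambda\}$. The form of $h_\infty^{(j)}$ follows by multiplying the Taylor expansions of $u_\alpha e^{-U_\alpha}$ and $v_\alpha e^{-V_\alpha}$.

If $\lambda\ge1$, then $\nu\le C\theta_me^{-s}$ everywhere. By \eqref{nuder}, the function $\nu_\alpha$ and the three quantities in \eqref{tails}, together with their first two $\alpha$-derivatives, are then $O(L^C\theta_me^{-s})$ on $\BB$. Replacing these four quantities by zero turns $h_{\lambda,\alpha}$ into $h_{\infty,\alpha}$. In the Taylor coefficients, all other factors are $O(L^C)$, and $|e^{-G}-e^{-u-v}|\le u+v-G$. Therefore $|h_\lambda^{(j)}-h_\infty^{(j)}|\le L^C\theta_me^{-s}$.

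(iii) If $\lambda\ge2L$, then on $\BB$ we have $\lambda(1+\eps s)-|z|\ge L$, so $A_\eps,B_\eps\ge\Phi(L)$. Also $F\ge1-(U_\eps+V_\eps)/m$. By \eqref{exact}, $f_m\ge(1-a_m)h_{\infty,\eps}$ on $\BB$, with $a_m$ negligible. This lower bound does not depend on $\lambda$. By the bounds on $U_\eps$ in (i), the integral
\[
\iint_\BB h_{\infty,\eps}=\big(e^{-U_\eps(L^2)}-e^{-U_\eps(-4\ln L)}\big)^2
\]
differs negligibly from one. So all the laws with $\lambda\ge2L$ share a common part whose mass differs negligibly from one, which proves (iii).
\end{proof}

\end{document}
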